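\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title[A maximum principle for the delocalization of bias]{A maximum principle for the delocalization of bias in Langevin Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lacker and Zhou proved that, for targets with sparse or weak interactions, the bias of Langevin Monte Carlo with step size $h$ is $O(hk)$ in relative entropy on every set of $k$ coordinates, whatever the ambient dimension. Their proof solves a hierarchy of differential inequalities by means of a Markov semigroup acting on functions of sets. We give a shorter proof in which no hierarchy is solved. We pick the time and the set of coordinates at which a weighted marginal entropy is largest, and there the problem reduces to one linear inequality in one unknown. The assumptions and step sizes are those of Lacker and Zhou, and the constants are somewhat smaller.
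\end{abstract}

\maketitle

\section{Introduction}

Let $\pi\propto e^{-V}$ be a probability density on $\R^n$. Langevin Monte Carlo (LMC) with step size $h>0$ is the Markov chain
\begin{equation}\label{eq:LMC}
X_{(k+1)h}=X_{kh}-h\nabla V(X_{kh})+\sqrt{2h}\,Z_k,
\end{equation}
driven by independent standard Gaussian vectors $Z_k$. Its invariant law $\pi_h$ differs from $\pi$, and the standard bound on the relative entropy between the two is of order $nh$ \cite{VW}.

Chen, Cheng, Niles-Weed and Weare \cite{CCNW} discovered that the error in a small set of coordinates can be far smaller, and called this \emph{delocalization of bias}. Write $\mu^u$ for the marginal of a measure $\mu$ on the coordinates $u\subset[n]=\{1,\dots,n\}$. For sparse and for weak interactions, Lacker and Zhou \cite{LZ} proved that
\begin{equation}\label{eq:main}
\frac\alpha2W_2^2(\pi_h^u,\pi^u)\le H(\pi_h^u\,|\,\pi^u)\le Ch|u|
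\qquad\text{for all } u\subset[n],\ 0<h\le h^*,
\end{equation}
where $\alpha$ is the log-Sobolev constant of $\pi$, and $C$ and $h^*$ do not depend on $n$.

The purpose of this paper is to give a simpler proof of \eqref{eq:main}. It rests on two observations about the marginal entropies along the usual interpolation of \eqref{eq:LMC}.
\begin{enumerate}
\item At a time when a marginal entropy is at least as large as its earlier values, it is bounded in terms of the error in the marginal drift. To see this, one only differentiates the expectation of a fixed test function.
\item If the time and the set of coordinates maximize a weighted entropy, then every entropy in that drift error is at most a known multiple of the one being estimated. The bound therefore closes at once.
\end{enumerate}

\subsection{Results for sparse interactions}

We write $W_p$ for the Euclidean Wasserstein distance of order $p$, and
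\[
H(\mu\,|\,\nu)=\int\log\frac{d\mu}{d\nu}\,d\mu,\qquad
I(\mu\,|\,\nu)=\int\Big|\nabla\log\frac{d\mu}{d\nu}\Big|^2d\mu .
\]
Join $i,i'\in[n]$ by an edge unless $\partial_{ii'}V$ vanishes identically. Let $N_j(u)$ be the set of vertices within graph distance $j$ of $u$, and let $N=N_1$. Then $\nabla_uV=(\partial_iV)_{i\in u}$ is a function of the coordinates in $N(u)$.

For $v,w\subset[n]$, let $\pi_y^{w\setminus v|v}$ be the conditional law under $\pi$ of $x_{w\setminus v}$ given $x_v=y$. Given $\alpha,\gamma>0$, consider the transport inequality
\begin{equation}\label{eq:T}
W_1^2\big(\mu,\pi_y^{w\setminus v|v}\big)\le\frac{2\gamma}{\alpha}H\big(\mu\,|\,\pi_y^{w\setminus v|v}\big)
\qquad\text{for all }y\in\R^v\text{ and all laws }\mu\text{ on }\R^{w\setminus v}.
\end{equation}
The assumptions of \cite{LZ} are as follows.
\begin{enumerate}
\item[(LSI)] $2\alpha H(\mu\,|\,\pi)\le I(\mu\,|\,\pi)$ for all laws $\mu$ on $\R^n$.
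\item[(A.1)] $\nabla V$ is $\beta$-Lipschitz.
\item[(A.2)] Inequality \eqref{eq:T} holds whenever $w=N(v)$.
\end{enumerate}
For example, all three hold with $\gamma=1$ if the eigenvalues of $\nabla^2V$ lie in $[\alpha,\beta]$. The main theorem concerns graphs of polynomial growth.

\begin{theorem}[cf.\ {\cite[Theorem 1.1]{LZ}}]\label{th:poly}
Assume (LSI), (A.1) and (A.2). Let $c,p\ge1$ satisfy $|N_{j+1}(i)|\le c(1+j^p)$ for all $i\in[n]$ and $j\ge0$. Then \eqref{eq:main} holds with
\[
C=20\,c\,p^p\,\frac{\beta^2}{\alpha}\Big(1+\frac{8\gamma\beta^2}{\alpha^2}\Big)^p,
\qquad h^*=\frac{\alpha}{4c\beta^2}.
\]
\end{theorem}

Exponential growth is also allowed if its rate is small enough.

\begin{theorem}[cf.\ {\cite[Theorem 1.2]{LZ}}]\label{th:exp}
Assume (LSI), (A.1) and (A.2). Let $c,r\ge1$ satisfy $|N_{j+1}(i)|\le cr^j$ for all $i\in[n]$ and $j\ge0$, and suppose $\eta:=1-\gamma\beta^2(r-1)/\alpha^2>0$. Then \eqref{eq:main} holds with
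\[
C=\frac{10c\beta^2}{\alpha\eta^3},\qquad h^*=\frac{\alpha\eta^{3/2}}{5c\beta^2}.
\]
\end{theorem}

The values of $h^*$ agree with \cite{LZ}. The values of $C$ are smaller by the factors $2c$ and $ce^{\gamma(r-1)/c}$, respectively. Both theorems follow from Theorem \ref{th:sparse}, which has no growth assumption.

\subsection{Results for weak interactions}

Suppose now that $V(x)=\sum_wV_w(x_w)$, where $w$ ranges over the nonempty subsets of $[n]$. Here the assumptions of \cite{LZ} are (LSI) and the following.
\begin{enumerate}
\item[(B.1)] Each $\nabla V_w$ is $L_w$-Lipschitz.
\item[(B.2)] Inequality \eqref{eq:T} holds whenever $L_w\ne0$.
\item[(B.3)] $\eta:=1-\gamma M_0R_1/\alpha^2>0$, where
\[
M_0=\max_i\sum_{w\ni i}L_w,\qquad M_1=\max_i\sum_{w\ni i}L_w|w|,\qquad R_1=\max_i\sum_{w\ni i}L_w(|w|-1).
\]
\end{enumerate}

\begin{theorem}[cf.\ {\cite[Theorem 1.5]{LZ}}]\label{th:weak}
Assume (LSI) and (B.1)--(B.3). Then \eqref{eq:main} holds with
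\[
C=\frac{10M_0M_1}{\alpha\eta^3},\qquad h^*=\frac{\alpha\eta^{3/2}}{5M_0M_1}.
\]
\end{theorem}

Again $h^*$ is unchanged, and $C$ is smaller by the factor $e^\gamma$.

\subsection{Related work and methods}

The Wasserstein bounds of \cite{CCNW} are proved by coupling. They require strong log-concavity and contain powers of $\log n$, as do their extensions to Hamiltonian and underdamped samplers \cite{CCNW2}. Other bounds on marginal errors come from Stein's method \cite{CLT} and from the subspace robust Wasserstein distance \cite{CPW}. None of these gives \eqref{eq:main}, and the only earlier proof we know is the one in \cite{LZ}.

That proof has three stages. The first derives a Fokker--Planck equation for each marginal and differentiates the entropy along it. The second splits the drift error into two terms and bounds them by entropies of larger sets. The third and longest solves the resulting system. Following \cite{LYZ}, it introduces a Markov process on the subsets of $[n]$, applies Gronwall's argument with its semigroup, iterates an operator inequality over the steps of the chain, and sums the resulting series, using Poisson moment bounds in the sparse case.

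We keep the second stage. Lemma \ref{le:lip}, the splitting in \eqref{eq:record}, and the use of Cauchy--Schwarz and of centering in Section \ref{se:weak} are adapted from \cite{LZ}, and we prove them in full. They build on the interpolation method of Vempala and Wibisono \cite{VW}, and on the combination of a transport inequality with the chain rule in \cite{La,LL}. We replace the first stage by a differentiation under an expectation, and the whole of the third by the choice of a maximizer.

The devices behind these replacements are classical. Arguing at a weighted maximum is the parabolic maximum principle, and differentiating a function that touches the unknown from one side is familiar from viscosity solutions. In the study of propagation of chaos, entropy hierarchies have been treated with weighted sums \cite{Wa} and by comparison with a supersolution \cite{Cou}. Our contribution is to show that a single maximization over time and sets handles both the hierarchy and the time delay in LMC, with no loss in the hypotheses or the constants.

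\subsection{Organization of the paper}

Section \ref{se:first} contains the steps common to both settings. Section \ref{se:sparse} proves Theorems \ref{th:poly} and \ref{th:exp}, and Section \ref{se:weak} proves Theorem \ref{th:weak}. Section \ref{se:dynamic}, which these proofs do not use, treats general initial laws. We do not revisit Theorems 1.3 and 1.4 of \cite{LZ}, which are separate results with short proofs.

\section{Common steps of the proofs}\label{se:first}

In this section we assume (LSI) and that $\nabla V$ is Lipschitz. We write $\|\xi\|=(\E|\xi|^2)^{1/2}$ and $\langle\pi,g\rangle=\int g\,d\pi$. We use the standard fact \cite{OV,BGL} that (LSI) implies the Poincar\'e and Talagrand inequalities
\begin{equation}\label{eq:PT}
\operatorname{Var}_\pi(g)\le\frac1\alpha\langle\pi,|\nabla g|^2\rangle,\qquad
W_2^2(\mu,\pi)\le\frac2\alpha H(\mu\,|\,\pi),
\end{equation}
for Lipschitz $g:\R^n\to\R$ and all laws $\mu$. Considering functions and densities that depend only on $x_v$ shows that each $\pi^v$ also satisfies (LSI) and \eqref{eq:PT}. This gives the first inequality in \eqref{eq:main}. Note also that $\pi$ has a finite second moment, and that $\langle\pi,\nabla V\rangle=-\int\nabla\pi=0$.

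Start the chain from a law $\rho_0$ with $H(\rho_0\,|\,\pi)<\infty$. All iterates are then square integrable. For $t>0$, let $t_-$ be the largest multiple of $h$ \emph{strictly} below $t$, and set
\begin{equation}\label{eq:interp}
X_t=X_{t_-}-s\nabla V(X_{t_-})+\sqrt{2s}\,Z,\qquad s=t-t_-\in(0,h],\quad Z=Z_{t_-/h}.
\end{equation}
This is a continuous path through the iterates. Let $\rho_t$ be the law of $X_t$, write $X_t^v=(X_t^i)_{i\in v}$, and put
\[
H_t(v)=H(\rho_t^v\,|\,\pi^v).
\]

It suffices to bound $H_t(u)$ uniformly in $t$, for every $u$. Indeed, the bound for $u=[n]$ and \eqref{eq:PT} make the averages $\frac1k\sum_{l<k}\rho_{lh}$ tight. The transition kernel is Feller, so their limit points are invariant. It has a positive density, so the invariant law $\pi_h$ is unique. Convexity and lower semicontinuity of relative entropy then give
\begin{equation}\label{eq:limit}
H(\pi_h^u\,|\,\pi^u)\le\sup_{t\ge0}H_t(u).
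\end{equation}

The first lemma is qualitative. It ensures that maxima are attained and that we may differentiate under the expectation. Its proof is in Section \ref{se:reg}.

\begin{lemma}\label{le:reg}
Let $v\neq\emptyset$. The function $t\mapsto H_t(v)$ is finite and upper semicontinuous on $[0,\infty)$. For $t>0$, the functions $\log\pi^v$ and $\log\rho_t^v$ are $C^1$, their gradients grow at most linearly, and
\begin{equation}\label{eq:scores}
\nabla\log\pi^v(y)=-\E_\pi[\nabla_vV\,|\,x_v=y],\qquad
\nabla\log\rho_t^v(y)=-\E\Big[\frac{Z^v}{\sqrt{2s}}\,\Big|\,X_t^v=y\Big].
\end{equation}
\end{lemma}

\subsection{Two estimates for Lipschitz functions}

We denote the difference between the conditional expectations of a function $g$ under $\rho_t$ and under $\pi$ by
\[
D_t^vg=\big(\E_{\rho_t}[g\,|\,x_v=y]-\E_\pi[g\,|\,x_v=y]\big)\big|_{y=X_t^v}.
\]

\begin{lemma}\label{le:lip}
Let $g:\R^n\to\R^d$ be $L$-Lipschitz and depend only on $x_w$. Then for $t\ge0$,
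\begin{equation}\label{eq:lip1}
\|g(X_t)-\langle\pi,g\rangle\|\le L\sqrt{d/\alpha}+L\sqrt{2H_t(w)/\alpha}.
\end{equation}
If the pair $(v,w)$ satisfies \eqref{eq:T}, then also
\begin{equation}\label{eq:lip2}
\|D_t^vg\|^2\le\frac{2\gamma L^2}{\alpha}\big(H_t(v\cup w)-H_t(v)\big).
\end{equation}
\end{lemma}

\begin{proof}
Regard $g$ as a function on $\R^w$, and couple $X_t^w$ with $Y\sim\pi^w$ optimally for $W_2$. Poincar\'e's inequality for each component gives $\|g(Y)-\langle\pi,g\rangle\|\le L\sqrt{d/\alpha}$. Talagrand's inequality gives $\|g(X_t^w)-g(Y)\|\le L\sqrt{2H_t(w)/\alpha}$. This proves \eqref{eq:lip1}.

Next, $|D_t^vg|$ is at most $L$ times the $W_1$ distance between the two conditional laws of $x_{w\setminus v}$ given $x_v=X_t^v$. Square this bound, apply \eqref{eq:T}, and take expectations. By the chain rule, the expected relative entropy of these conditional laws is $H_t(v\cup w)-H_t(v)$.
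\end{proof}

\subsection{The entropy at a running maximum}

\begin{proposition}\label{pr:record}
Let $v\ne\emptyset$ and $t>0$, and suppose that $H_{t'}(v)\le H_t(v)$ for all $t'<t$. Then
\begin{equation}\label{eq:record}
\sqrt{2\alpha H_t(v)}\le A+B,\qquad
A:=\|\nabla_vV(X_t)-\nabla_vV(X_{t_-})\|,\quad B:=\|D_t^v\nabla_vV\|.
\end{equation}
\end{proposition}

\begin{proof}
Fix the function $f=\log(\rho_t^v/\pi^v)$, and put $F(t')=\E f(X_{t'}^v)$. Then
\begin{equation}\label{eq:touch}
F(t')=H_{t'}(v)-H(\rho_{t'}^v\,|\,\rho_t^v)\le H_{t'}(v),\qquad F(t)=H_t(v).
\end{equation}
Let $\xi=\nabla f(X_t^v)$. Since $\nabla f$ grows at most linearly, we may compute the left derivative of $F$ at $t$ by differentiating \eqref{eq:interp} under the expectation:
\[
F'(t)=\E\Big[\xi\cdot\Big(\frac{Z^v}{\sqrt{2s}}-\nabla_vV(X_{t_-})\Big)\Big].
\]
By \eqref{eq:scores}, the vectors $Z^v/\sqrt{2s}$ and $\nabla_vV(X_t)-D_t^v\nabla_vV-\xi$ have the same conditional expectation given $X_t^v$. Substituting the second for the first and using Cauchy--Schwarz, we get
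\begin{equation}\label{eq:deriv}
F'(t)\le\|\xi\|\,\big(A+B-\|\xi\|\big).
\end{equation}
The hypothesis and \eqref{eq:touch} give $F'(t)\ge0$, so $\|\xi\|\le A+B$. Finally, $\|\xi\|^2=I(\rho_t^v\,|\,\pi^v)\ge2\alpha H_t(v)$.
\end{proof}

\subsection{Proof of Lemma \ref{le:reg}}\label{se:reg}

The second identity in \eqref{eq:scores} is Tweedie's formula, and linear growth for Gaussian convolutions appears in \cite{PW}. We treat $\pi^v$ and $\rho_t^v$ together.

Each is a density of the form $q(y)=\int e^{-U(y,z)}\lambda(dz)$, with $\nabla_yU$ being $L$-Lipschitz in $y$. For the Gaussian mixture $\rho_t^v$ we have $L=1/(2s)$. The functions $y\mapsto e^{L|y|^2/2-U(y,z)}$ are convex. Their integral is convex and finite almost everywhere, hence everywhere, and monotonicity of difference quotients allows differentiation under the integral. Thus $q$ is positive and $C^1$, and \eqref{eq:scores} holds. Jensen's inequality for the conditional law of $z$ given $y$ yields
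\begin{equation}\label{eq:semi}
\log q(y+x)\ge\log q(y)+x\cdot\nabla\log q(y)-\tfrac L2|x|^2 .
\end{equation}
Exponentiating and integrating over $x$ bounds $\log q(y)+|\nabla\log q(y)|^2/(2L)$ above by a constant depending only on $L$ and $|v|$. Combined with \eqref{eq:semi} at $y=0$, this gives
\[
|\log q(y)|+|\nabla\log q(y)|^2\le K(1+|y|^2),
\]
with $K$ locally bounded in $(L,q(0))\in(0,\infty)^2$. On each interval $(kh,(k+1)h]$ the density $\rho_t^v(y)$ is jointly continuous in $(t,y)$. So $H_t(v)=\E\log(\rho_t^v/\pi^v)(X_t^v)$ is finite and continuous there, by dominated convergence.

It remains to let $t\downarrow kh$. With $G=\nabla_vV(X_{kh})$ we have $X_t^v+sG=X_{kh}^v+\sqrt{2s}Z^v$, and
\[
\E\log\rho_{kh}^v(X_{kh}^v)\ge\E\log\rho_t^v(X_t^v+sG)
\ge\E\log\rho_t^v(X_t^v)-\sqrt{s|v|/2}\,\|G\|-\tfrac s4\|G\|^2 .
\]
The first step conditions on $Z$ and uses that $\rho_{kh}^v$ has nonnegative entropy relative to every translate of $\rho_t^v$. The second uses \eqref{eq:semi} and \eqref{eq:scores}. Since $\E\log\pi^v(X_t^v)$ is continuous in $t$, we conclude that $\limsup_{t\downarrow kh}H_t(v)\le H_{kh}(v)$. \qed

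\section{Proof for sparse interactions}\label{se:sparse}

We prove the following bound, which is valid for every graph.

\begin{theorem}\label{th:sparse}
Assume (LSI), (A.1) and (A.2). Let $r\ge1$ and $h>0$ satisfy
\[
\epsilon:=1-\frac\beta\alpha\sqrt{\gamma(r-1)}-\frac{r\beta^2h}{\alpha}>0 .
\]
Then for every nonempty $u\subset[n]$,
\begin{equation}\label{eq:sparse}
H(\pi_h^u\,|\,\pi^u)\le\frac{3\beta^2h}{\alpha\epsilon^2}\,\max_{j\ge0}\frac{|N_{j+1}(u)|}{r^j}.
\end{equation}
\end{theorem}

\begin{proof}
Take $\rho_0=\pi$ and fix $T>0$. Choose $t\in[0,T]$ and $j\ge0$ to maximize $r^{-j}H_t(N_j(u))$. A maximizer exists by Lemma \ref{le:reg}, because $N_j(u)$ is constant for $j\ge n$. By \eqref{eq:limit}, it suffices to bound the maximum by the right side of \eqref{eq:sparse}. We may assume that the maximum is positive, and then $t>0$. Put
\[
v=N_j(u),\qquad w=N_{j+1}(u),\qquad m=\sqrt{2H_t(v)/\alpha}.
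\]
By maximality, Proposition \ref{pr:record} applies to $(t,v)$, and
\[
H_t(w)\le rH_t(v),\qquad H_{t_-}(N(w))\le r^2H_t(v).
\]
Since $\nabla_vV$ depends only on $x_w$, the first of these bounds and \eqref{eq:lip2} give
\[
B\le\beta\sqrt{\gamma(r-1)}\,m .
\]
The second bound and \eqref{eq:lip1} give $\|\nabla_wV(X_{t_-})\|\le\beta\sqrt{|w|/\alpha}+\beta rm$. Using $\beta^2h\le\alpha$ and $1+\sqrt2\le\sqrt6$, we deduce
\[
A\le\beta\|X_t^w-X_{t_-}^w\|\le\beta\sqrt{2h|w|}+\beta h\|\nabla_wV(X_{t_-})\|\le\beta\sqrt{6h|w|}+r\beta^2h\,m .
\]
Hence \eqref{eq:record} yields
\begin{equation}\label{eq:close1}
\alpha m\le\beta\sqrt{6h|w|}+r\beta^2h\,m+\beta\sqrt{\gamma(r-1)}\,m,
\end{equation}
that is, $\alpha\epsilon m\le\beta\sqrt{6h|w|}$. The maximum therefore satisfies
\[
r^{-j}H_t(v)=r^{-j}\,\frac{\alpha m^2}{2}\le\frac{3\beta^2h}{\alpha\epsilon^2}\,\frac{|N_{j+1}(u)|}{r^j}.\qedhere
\]
\end{proof}

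It remains to choose $r$. Either growth assumption gives $|N(i)|\le c$, and hence
\begin{equation}\label{eq:degree}
|N_{j+1}(u)|\le c^{j+1}|u|.
\end{equation}

\subsection{Polynomial growth: proof of Theorem \ref{th:poly}}

Let $\ell=1+8\gamma\beta^2/\alpha^2$ and $r=\min\{c,\ell/(\ell-1)\}$. For $h\le h^*$ we have $\epsilon\ge1-8^{-1/2}-\frac14>0.39$, so $3/\epsilon^2\le20$. It suffices to show that the maximum in \eqref{eq:sparse} is at most $c(p\ell)^p|u|$. This follows from \eqref{eq:degree} if $r=c$, and for the term $j=0$ in any case. Otherwise $1/r=1-1/\ell\le e^{-1/\ell}$, and for $j\ge1$,
\[
(1+j^p)r^{-j}\le2j^pe^{-j/\ell}\le2(p\ell/e)^p\le(p\ell)^p .
\]
This proves the theorem. \qed

\subsection{Exponential growth: proof of Theorem \ref{th:exp}}

Apply Theorem \ref{th:sparse} with $\min\{c,r\}$ in place of $r$. By the growth assumption and \eqref{eq:degree}, the maximum in \eqref{eq:sparse} is at most $c|u|$. Put $\theta=\sqrt{1-\eta}$. Then $\eta^3/(1-\theta)^2=(1-\theta)(1+\theta)^3\le\frac{27}{16}<\frac{16}9$, so $1-\theta\ge\frac34\eta^{3/2}$. For $h\le h^*$ it follows that
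\begin{equation}\label{eq:eta}
\epsilon\ge1-\sqrt{1-\eta}-\tfrac15\eta^{3/2}\ge\tfrac{11}{20}\eta^{3/2},
\qquad\text{and so}\qquad 3/\epsilon^2\le10/\eta^3 .
\end{equation}
This proves the theorem. \qed

\section{Proof for weak interactions}\label{se:weak}

The argument is the same, with the weight $|v|$ in place of $r^j$.

\begin{theorem}\label{th:weakgen}
Assume (LSI), (B.1) and (B.2), and put $b=\sqrt{M_0M_1}$. Let $h>0$ satisfy
\[
\epsilon:=1-\frac{\sqrt{\gamma M_0R_1}}{\alpha}-\frac{b^2h}{\alpha}>0 .
\]
Then for every nonempty $u\subset[n]$,
\begin{equation}\label{eq:weak}
H(\pi_h^u\,|\,\pi^u)\le\frac{3b^2h}{\alpha\epsilon^2}\,|u| .
\end{equation}
\end{theorem}

Theorem \ref{th:weak} follows, because \eqref{eq:eta} holds for this $\epsilon$ when $h\le h^*$.

\begin{proof}
Take $\rho_0=\pi$ and fix $T>0$. Choose $t\in[0,T]$ and $v\ne\emptyset$ to maximize $H_t(v)/|v|$, and write the maximum as $\alpha m^2/2$ with $m\ge0$. Thus
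\begin{equation}\label{eq:max}
H_{t'}(w)\le\tfrac\alpha2m^2|w|\quad\text{for all }t'\le T,\ w\subset[n],\qquad\text{with equality at }(t,v).
\end{equation}
We may assume $m>0$. Then $t>0$, and Proposition \ref{pr:record} applies.

Suppose that random vectors $G_w\in\R^w$ satisfy $\|G_w\|\le L_wa_w$. Cauchy--Schwarz gives $(\sum_{w\ni i}G_w^i)^2\le M_0\sum_{w\ni i}(G_w^i)^2/L_w$, where the vanishing terms with $L_w=0$ are omitted. Summing over $i\in v$ gives
\begin{equation}\label{eq:CS}
\sum_{i\in v}\Big\|\sum_{w\ni i}G_w^i\Big\|^2\le M_0\sum_{i\in v}\sum_{w\ni i}L_wa_w^2 .
\end{equation}

To bound $B$, take $G_w=D_t^v\nabla V_w$. By \eqref{eq:lip2} and \eqref{eq:max} we may use $a_w^2=\gamma m^2|w\setminus v|$. This is at most $\gamma m^2(|w|-1)$ when $w$ meets $v$, so
\[
B\le\sqrt{\gamma M_0R_1|v|}\;m .
\]

To bound $A$, note that $\sum_{w\ni i}L_w\sqrt{|w|}\le b$. Since $\langle\pi,\partial_iV\rangle=0$, inequalities \eqref{eq:lip1} and \eqref{eq:max} give
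\[
\|\partial_iV(X_{t_-})\|\le\sum_{w\ni i}\|\partial_iV_w(X_{t_-}^w)-\langle\pi,\partial_iV_w\rangle\|
\le\sum_{w\ni i}L_w\Big(\frac1{\sqrt\alpha}+m\sqrt{|w|}\Big)\le\frac b{\sqrt\alpha}+bm .
\]
As $b^2h\le\alpha$, it follows that $\|X_t^i-X_{t_-}^i\|\le\sqrt{6h}+bhm$ for every $i\in[n]$. Now apply \eqref{eq:CS} with $G_w=\nabla V_w(X_t^w)-\nabla V_w(X_{t_-}^w)$ and $a_w=\sqrt{|w|}\,(\sqrt{6h}+bhm)$, to get
\[
A\le b\sqrt{|v|}\,\big(\sqrt{6h}+bhm\big).
\]

Dividing \eqref{eq:record} by $\sqrt{|v|}$, we obtain
\begin{equation}\label{eq:close2}
\alpha m\le b\sqrt{6h}+b^2h\,m+\sqrt{\gamma M_0R_1}\,m,
\end{equation}
that is, $\alpha\epsilon m\le b\sqrt{6h}$. Together with \eqref{eq:max} and \eqref{eq:limit}, this proves \eqref{eq:weak}.
\end{proof}

\section{Estimates along the iterates}\label{se:dynamic}

Adding an exponential weight in time gives convergence from any $\rho_0$ with $H(\rho_0\,|\,\pi)<\infty$. Fix a nonempty $u\subset[n]$.
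\begin{itemize}
\item In the setting of Theorem \ref{th:sparse}, let $\mathcal F$ consist of the pairs $(N_j(u),r^j)$ with $j\ge0$. Let $K$ be the right side of \eqref{eq:sparse}, and put $b=\beta\sqrt r$.
\item In the setting of Theorem \ref{th:weakgen}, let $\mathcal F$ consist of the pairs $(w,|w|/|u|)$ with $w\neq\emptyset$. Let $K$ be the right side of \eqref{eq:weak}, and keep $b=\sqrt{M_0M_1}$.
\end{itemize}

\begin{theorem}\label{th:dynamic}
In either setting, let $\tau\ge0$ satisfy $\tau+b^2h(e^{\tau h}-1)\le\alpha\epsilon$. Then for all $T\ge0$,
\[
H_T(u)\le K+e^{-\tau T}\max_{(w,\psi)\in\mathcal F}H_0(w)/\psi .
\]
\end{theorem}

\begin{proof}
Choose $t\in[0,T]$ and $(v,\phi)\in\mathcal F$ to maximize $e^{\tau t}(H_t(v)/\phi-K)$. Since $(u,1)\in\mathcal F$, the claim follows if $t=0$ or if the maximum is nonpositive. Otherwise $K=(1-\delta)H_t(v)/\phi$ for some $\delta\in(0,1)$, and maximality gives
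\[
H_{t'}(w)/\psi\le\big[1+\delta(e^{\tau(t-t')}-1)\big]H_t(v)/\phi
\qquad\text{for all }t'\le t,\ (w,\psi)\in\mathcal F .
\]
The bracket equals $1$ at $t'=t$, so the bound on $B$ is unchanged. The derivation of \eqref{eq:close1} or \eqref{eq:close2} changes in two places.

First, \eqref{eq:touch} now gives $F'(t)\ge-\tau\delta H_t(v)\ge-\frac{\tau\delta}{2\alpha}\|\xi\|^2$. By \eqref{eq:deriv} and $\tau\le\alpha$, the left side $\alpha m$ becomes $(\alpha-\tau\delta/2)m$. Second, the bounds on the entropies at time $t_-$ gain a factor of at most $1+\delta(e^{\tau h}-1)$. They enter through a square root, so the term $b^2hm$ gains a factor of at most $1+\frac\delta2(e^{\tau h}-1)$.

By the assumption on $\tau$, the conclusion of the earlier argument therefore holds with $(1-\delta/2)\epsilon$ in place of $\epsilon$. That is, $(1-\delta/2)^2H_t(v)/\phi\le K$. This says that $(1-\delta/2)^2\le1-\delta$, a contradiction.
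\end{proof}

Suppose that $H_0(w)\le C_0|w|$ for all $w$, and that $h\le h^*$. Integration by parts and \eqref{eq:PT} give $1=\operatorname{Cov}_\pi(x_1,\partial_1V)\le b/\alpha$. In the settings of Theorems \ref{th:exp} and \ref{th:weak}, take $\tau=\alpha\eta^{3/2}/2$. Then $b^2h\le\alpha\eta^{3/2}/5$ and $\tau h\le1/10$, so $e^{\tau h}-1\le1/4$, and $\tau$ is admissible by \eqref{eq:eta}. We obtain
\[
H_T(u)\le\big(cC_0e^{-\tau T}+Ch\big)|u|,
\]
with $c=1$ in the weak case. This contains \cite[Theorems 3.2 and 4.1]{LZ}, where the rate is $\alpha\eta^2/(4-2\eta)\le\tau$.

In the setting of Theorem \ref{th:poly}, the rate $\tau=\alpha/3$ is admissible, and the same bound holds with $c(p\ell)^p$ in place of $c$. The transient term in \cite[Theorem 3.1]{LZ} is instead $e^{-\alpha T/2}$ times a factor of order $T^p$, and we do not reproduce that form. The difference has no effect on the stationary bound \eqref{eq:main}.

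\end{document}
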